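# Branch-and-Lift Without Clustering: Global Optimal Control in Polynomial Time Under Quadratic Growth

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper shows that complete search over control functions need not suffer from the cluster problem. The dynamics are control-affine with box-constrained inputs and no hard state constraints. The cost is a Lipschitz function of terminal outputs plus a linear price on the control. The vector fields and outputs have Lipschitz derivatives. The derivative bounds and the numbers of inputs and outputs are fixed, while the state dimension $n$ is arbitrary. A new branch-and-lift algorithm encloses the global optimal value within any tolerance $\varepsilon$. Suppose that the minimizers are $\mu$-separated and that the cost grows quadratically, with constant $\mu$, in the integrated control. Then the lifting order and the number of boxes stay bounded as $\varepsilon\to0$, and the work is $(2/\mu)^{O(1/\mu)}$ times a polynomial in $n$ and $1/\varepsilon$. Nothing is assumed about the number or type of optimal arcs. After an arbitrarily small Brownian perturbation of the price, every problem satisfies the growth condition almost surely, with a tail bound on $\mu$ that is independent of $n$. Unless P = NP, no certifying algorithm runs in polynomial time under growth of any order greater than two.

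**Keywords** Optimal control · Deterministic global optimization · Cluster problem · Smoothed analysis

## 1 Introduction

A certificate of global optimality for an optimal control problem has to account for every measurable control. The known general methods pay for this with a cost that is exponential either in the number of states or in the number of control parameters. This paper asks when both exponentials can be avoided.

**Dynamic Programming and Indirect Methods** Grid-based dynamic programming needs $\varepsilon^{-O(n)}$ operations for $n$ states and tolerance $\varepsilon$; see [3] for a survey. Tree-based variants [4] need no grid, but the tree can grow exponentially with the number of time steps. Akian, Gaubert and Liu [5, 6] refine the grid only near optimal trajectories. Under growth assumptions this improves the exponent of $1/\varepsilon$, but a factor exponential in $n$ remains. Methods based on the maximum principle scale well with $n$. However, they are local, and they usually require a guess of the sequence of bang and singular arcs.

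**Direct Methods** Spatial branch-and-bound can be applied to a fixed control parameterization [7], in which case it certifies only the parameterized problem. The branch-and-lift algorithm of Houska and Chachuat [1] removes this restriction by raising the parameterization order during the search. The same authors later obtained run-time bounds in Hilbert space [2], which grow faster than any power of $1/\varepsilon$. Branch-and-bound in function space has also been developed for switching constraints [8].

In the case study of [1], the partition held between 100 and 200 boxes and did not grow with the order. No bound of this kind is proved there. The logarithmic bound on the order in [1] rests on its Assumption 4.1, which requires uniform approximation of discontinuous functions by smooth ones. No basis has that property, and we do not use it.

In finite dimensions, the accumulation of boxes around a minimizer is called the *cluster problem*. It is avoided when the objective grows quadratically and the bounds converge to second order [9, 10]. That argument fails for control functions, because the number of pieces needed to halve a neighborhood is itself unbounded (Example 3.1). This paper gives a replacement for the problem class of Sect. 2, which has a fixed number of inputs and terminal outputs, fixed derivative bounds, and no hard state constraints.

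(i) A new branch-and-lift algorithm is shown to be valid for every problem in the class. Under quadratic growth at isolated minimizers, it keeps a bounded order and a bounded number of boxes, and its work is polynomial in $n$ and $1/\varepsilon$ for a fixed growth constant (Theorem 5.1). No strict convexity in the control and no arc structure are assumed.

(ii) Quadratic growth is shown to be typical. A Brownian perturbation of size $\sigma$ in the price of $m$ inputs produces, with probability at least $1-\delta$, a unique minimizer with growth constant $\sigma\delta/(302m)$ (Theorem 6.1). This holds for every lower semicontinuous objective.

(iii) The growth condition is shown to be sharp. Unless P = NP, the exponent two cannot be increased, and the dependence on the growth constant cannot be made polynomial (Theorem 6.2).

The main idea is to make the parameterization error small *relative to the squared distance* from a reference control, instead of small in absolute terms. To this end we branch on averages of products of the control and its primitive. Once these averages are fixed, a costate correction leaves a nonconvex problem whose dimension does not depend on $n$, and dynamic programming solves it.

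Several ingredients are borrowed. The change of variables is due to Goh [11], and the associated norm is the usual one in second-order conditions for singular arcs [12]. We also use sum-up rounding [13], adjoint correction of functionals [14], and shortest paths over accumulated controls [15]. The benefit of a small prefactor in second-order bounds was identified in [10].

Contribution (ii) follows the viewpoint of smoothed analysis [16] and can be read as an infinite-dimensional isolation lemma [17]. Almost sure uniqueness is classical [18], and in finite dimensions almost sure quadratic growth follows from Alexandrov's theorem. Ornstein–Uhlenbeck perturbations are used to study near-optimizers in [19], and semigroup maximal functions are used in Gaussian spaces in [20]. Contribution (iii) adapts the hardness of copositivity testing [21, 22].

Section 2 states the problem, and Sect. 3 collects background material. Section 4 proves the relative error estimate. Section 5 presents and analyzes the algorithm. Section 6 examines the growth condition, with one proof deferred to Appendix A, and Sect. 7 concludes.

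## 2 Problem Statement

Let $\mathbb U$ be the set of measurable functions $u:[0,1]\to[-1,1]^m$, identified when they agree almost everywhere. We consider

$$
\mathcal V:=\min_{u\in\mathbb U}J(u),\qquad J(u):=h\big(c(x_u(1))\big)+\int_0^1 r(t)^{\mathsf T}u(t)\,\mathrm dt, \tag{1}
$$

where $x_u:[0,1]\to\mathbb R^n$ solves

$$
\dot x=F(x,u):=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad x(0)=x_0 .
$$

We write $G:=(f_1,\dots,f_m)$ and call $r$ the *price*. The following blanket assumptions hold with known constants $\Lambda,R\ge1$.

**A1:** The function $h:\mathbb R^q\to\mathbb R$ is $\Lambda$-Lipschitz. Each component $c_l$ of $c:\mathbb R^n\to\mathbb R^q$ has a $\Lambda$-Lipschitz gradient, and $|\nabla c_l(x_0)|\le\Lambda$.

**A2:** Each $f_i:\mathbb R^n\to\mathbb R^n$ has a $\Lambda$-Lipschitz Jacobian with $|Df_i|\le\Lambda$, and $|f_i(x_0)|\le\Lambda$.

**A3:** The price satisfies $|r(t)|\le R$ and $|r(t)-r(s)|\le R|t-s|^{1/3}$ for all $s,t\in[0,1]$.

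Other horizons and control boxes reduce to this form by scaling. Time and running costs can be added as states, provided that A2 still holds. The exponent in A3 is chosen to admit Brownian paths.

Since $h$ may be nonsmooth, terminal constraints can be included through an exact penalty such as $h(c)=c_1+\omega\sum_{l\ge2}|c_l|$. If the weight $\omega-1$ is already exact, then an $\varepsilon$-optimal control violates these constraints by at most $\varepsilon$. Path constraints are covered only through smooth penalties.

### 2.1 Notation

The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm. For a continuous function $z$ and an integrable function $v$ on $[0,1]$, let

$$
[z]:=\Big(|z(1)|^2+\int_0^1|z(t)|^2\,\mathrm dt\Big)^{1/2},\qquad y_v(t):=\int_0^tv(s)\,\mathrm ds,\qquad \|v\|:=[y_v].
$$

We call $\|\cdot\|$ the *Goh norm*. All distances between controls refer to it. By the Arzelà–Ascoli theorem, $\mathbb U$ is compact in this norm, and convergence in $\mathbb U$ coincides with weak convergence in $L^2$.

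The letter $C$ denotes constants that depend only on $\Lambda$, $m$ and $q$. The same applies to the constants implied by $O(\cdot)$ in the proofs. In particular, none of them depends on $n$. Explicit values can be obtained by following the proofs.

*Work* counts arithmetic operations, comparisons, roundings, and evaluations of $f_i$, $Df_i$, $c$, $Dc$, $h$ and $r$.

## 3 Background

### 3.1 The Goh Transformation

By A2 and Gronwall's lemma, all trajectories satisfy $|x_u-x_0|\le C$ and $|\dot x_u|\le C$. Given a reference control $\bar u\in\mathbb U$ and another control $u\in\mathbb U$, we write

$$
\bar x:=x_{\bar u},\quad \bar G:=G(\bar x),\quad v:=u-\bar u,\quad y:=y_v,\quad \xi:=x_u-\bar x-\bar Gy .
$$

The functions $\bar G$ and $Df_i(\bar x)$ are bounded by $C$ and are $C$-Lipschitz in time.

**Lemma 3.1** *For almost all $t$,*

$$
|\xi(t)|\le C\|v\|,\qquad |\dot\xi(t)|+|x_u(t)-\bar x(t)|\le C\big(|y(t)|+\|v\|\big).
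$$

*Proof* Since $F(\bar x,u)=F(\bar x,\bar u)+\bar Gv$, we have

$$
\dot\xi=F(x_u,u)-F(\bar x,u)-\dot{\bar G}y,\qquad \xi(0)=0. \tag{2}
$$

Hence $|\dot\xi|\le C(|\xi|+|y|)$. Gronwall's lemma gives the first bound, and the second follows. □

By continuity, $|x_u(1)-\bar x(1)|\le C\|v\|$. Thus $J$ is continuous on $\mathbb U$, and the minimum in (1) is attained.

### 3.2 Rounding of Controls

Let $\mathbb U_N$ be the set of the $2^{mN}$ controls that take a constant value in $\{-1,1\}^m$ on each *grid interval* $[j/N,(j+1)/N)$.

**Lemma 3.2** *There is a constant $\gamma_0=\gamma_0(\Lambda,m,q)\ge1$ such that, for all $u\in\mathbb U$ and $N\ge1$, some $\bar u\in\mathbb U_N$ satisfies*

$$
\|u-\bar u\|\le\sqrt{2m}/N,\qquad |J(u)-J(\bar u)|\le\gamma_0RN^{-1/3}.
$$

*Proof* On the $j$th grid interval, let $\bar u_i$ be the sign of $y_i(j/N)+\int_{j/N}^{(j+1)/N}u_i$, with either sign allowed at zero. By induction, $|y_i|\le1/N$ at the grid points. This bound holds everywhere, because $y_i$ is monotone on each grid interval. The first claim follows, and the terminal costs differ by at most $C/N$.

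Let $r_N$ be the piecewise linear interpolant of $r$ on the grid. Then $|r-r_N|\le RN^{-1/3}$ and $|\dot r_N|\le RN^{2/3}$. Integrating $r_N^{\mathsf T}v$ by parts gives $|\int_0^1r^{\mathsf T}v|\le CRN^{-1/3}$. □

### 3.3 Quadratic Growth and Clustering

**Definition 3.1** Let $0<\mu\le1$, and let $\mathbb U^*$ be the set of global minimizers. Problem (1) is *$\mu$-nondegenerate* if distinct elements of $\mathbb U^*$ are at distance at least $\mu$ and

$$
\forall u\in\mathbb U,\qquad J(u)\ge\mathcal V+\mu\min_{u^*\in\mathbb U^*}\|u-u^*\|^2 .
$$

**Example 3.1** Take $\dot x_1=u$, $\dot x_2=x_1^2$, $x_0=0$, and the terminal cost $x_1^2+x_2$. To meet A2, continue the square in the dynamics affinely outside $[-1,1]$. For any $u^\circ\in\mathbb U$, the price $r(t)=-2y_{u^\circ}(1)-2\int_t^1y_{u^\circ}$ gives

$$
J(u)=\|u-u^\circ\|^2-\|u^\circ\|^2 .
$$

Thus every measurable control is the minimizer of a $1$-nondegenerate problem, and Definition 3.1 implies no arc structure.

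Now let $u^\circ=0$. Consider the $2^k$ controls whose primitives consist of $k$ adjacent tents of width $1/k$, slope $\pm1$ and arbitrary sign. Each has norm $\rho=1/(\sqrt{12}\,k)$. Two of them are at distance at least $\rho$ if they differ in at least $k/4$ signs. Hoeffding's inequality and a greedy choice give at least $e^{k/8}$ controls that pairwise differ in this way. Cutting the set $\{J\le\rho^2\}$ into pieces of diameter less than $\rho$ therefore requires a number of pieces exponential in $1/\rho$.

## 4 A Parameterization with Small Relative Error

Throughout this section, $\bar u\in\mathbb U$ and an order $M\ge1$ are fixed.

### 4.1 Lifted Coefficients

For $u\in\mathbb U$, let $w_u(t)\in\mathbb R^d$, with $d:=m(2m+1)$, be the vector with entries

$$
y_i(t),\qquad u_j(t)y_i(t),\qquad \bar u_j(t)y_i(t),\qquad 1\le i,j\le m .
$$

Let $B(t)$ be the $n\times d$ matrix whose corresponding columns are

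$$
Df_0f_i-Df_if_0,\qquad Df_jf_i,\qquad -Df_if_j,
$$

evaluated at $\bar x(t)$. Then $B$ is bounded by $C$ and is $C$-Lipschitz, however irregular $\bar u$ may be. By construction,

$$
D_xF(\bar x,u)\bar Gy-\dot{\bar G}y=Bw_u. \tag{3}
$$

Divide the horizon into the *blocks* $I_k:=[(k-1)/M,k/M)$. The *lifted coefficients* of $u$ are the averages

$$
a(u):=(a_1(u),\dots,a_M(u))\in\mathbb R^{dM},\qquad a_k(u):=M\int_{I_k}w_u(t)\,\mathrm dt .
$$

For any $a\in\mathbb R^{dM}$, let $w^a$ be the step function equal to $a_k$ on $I_k$. With $A:=D_xF(\bar x,\bar u)$, define

$$
\dot\xi^a=A\xi^a+Bw^a,\quad \xi^a(0)=0,\qquad\qquad \hat x:=\bar x+\bar Gy+\xi^a. \tag{4}
$$

**Lemma 4.1** *Suppose that*

$$
\|u-\bar u\|\le\rho\le1/M,\qquad |a-a(u)|_\infty\le\rho/M. \tag{5}
$$

*Then $|\xi^a(t)|\le C\rho$ for all $t$, and $[x_u-\hat x]\le C\rho/M$.*

*Proof* Since $|w_u|\le C|y|$, we have $\|w_u\|_{L^2}\le C\rho$, and hence $\|w^a\|_{L^2}\le C\rho$. This gives the bound on $\xi^a$.

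By (2), (3), Lemma 3.1 and the Lipschitz continuity of $D_xF$,

$$
\dot\xi=A\xi+Bw_u+\sum_{i=1}^mv_iDf_i(\bar x)\xi+O(|y|^2+\rho^2).
$$

The error $e:=x_u-\hat x=\xi-\xi^a$ therefore satisfies

$$
e(t)=\int_0^tAe+S_1(t)+S_2(t)+S_3(t),
$$

where $|S_3|\le C\rho^2$ and

$$
S_1(t):=\int_0^tB(w_u-w^a),\qquad S_2(t):=\sum_{i=1}^m\int_0^tv_iDf_i(\bar x)\xi .
$$

The primitive of $w_u-w^{a(u)}$ vanishes at the endpoints of all blocks. On $I_k$ it is bounded by $2M^{-1/2}\|w_u\|_{L^2(I_k)}$. Its $[\cdot]$-norm is therefore at most $2\|w_u\|_{L^2}/M$. Together with (5), this shows that the primitive $W$ of $w_u-w^a$ satisfies $[W]\le C\rho/M$. Since $S_1(t)=B(t)W(t)-\int_0^t\dot BW$, we obtain $[S_1]\le C\rho/M$.

For $S_2$, integration by parts and Lemma 3.1 give

$$
|S_2(t)|\le C\rho|y(t)|+C\int_0^1|y|(|y|+\rho)\le C\rho\big(|y(t)|+\rho\big),
$$

so $[S_2]\le C\rho^2$.

Let $S:=S_1+S_2+S_3$. Since $\rho\le1/M$, we have $[S]\le C\rho/M$. Gronwall's lemma gives $|e(t)|\le|S(t)|+C\int_0^t|S|$, and thus $[e]\le C\rho/M$. □

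### 4.2 Costate Correction

The state error in Lemma 4.1 is of first order in $\rho$. A costate correction makes the cost error of second order. For $l=1,\dots,q$, let

$$
\dot p_l=-A^{\mathsf T}p_l,\quad p_l(1)=\nabla c_l(\bar x(1)),\qquad\qquad \hat p_l:=p_l-\sum_{i=1}^my_iDf_i(\bar x)^{\mathsf T}p_l .
$$

Define

$$
\hat c_l:=c_l(\hat x(1))+\int_0^1\hat p_l^{\mathsf T}\big(F(\hat x,u)-\dot{\hat x}\big)\,\mathrm dt,\qquad \hat J_a(u):=h(\hat c)+\int_0^1r^{\mathsf T}u\,\mathrm dt. \tag{6}
$$

**Theorem 4.1** *Let A1–A3 and (5) hold. Then*

$$
|J(u)-\hat J_a(u)|\le C\rho^2/M .
$$

*Proof* We drop the index $l$ and again write $e=x_u-\hat x$. Substitute

$$
F(\hat x,u)-\dot{\hat x}=\dot e-\big(F(x_u,u)-F(\hat x,u)\big)
$$

in (6), and integrate by parts using $e(0)=0$. This yields

$$
\begin{aligned}
c(x_u(1))-\hat c={}&c(x_u(1))-c(\hat x(1))-\hat p(1)^{\mathsf T}e(1)\\
&+\int_0^1\Big(\dot{\hat p}^{\mathsf T}e+\hat p^{\mathsf T}\big(F(x_u,u)-F(\hat x,u)\big)\Big)\mathrm dt .
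\end{aligned}\tag{7}
$$

By Lemmas 3.1 and 4.1, both $x_u$ and $\hat x$ lie within $C(|y|+\rho)$ of $\bar x$. Hence

$$
F(x_u,u)-F(\hat x,u)=D_xF(\bar x,u)e+O\big((|y|+\rho)|e|\big).
$$

The functions $Df_i(\bar x)^{\mathsf T}p$ are bounded by $C$ and are $C$-Lipschitz in time. Therefore $\hat p=p+O(|y|)$ and

$$
\dot{\hat p}=-A^{\mathsf T}p-\sum_{i=1}^mv_iDf_i(\bar x)^{\mathsf T}p+O(|y|)=-D_xF(\bar x,u)^{\mathsf T}p+O(|y|).
$$

The leading terms of the integrand in (7) cancel, and what remains is $O((|y|+\rho)|e|)$. Since $|y(1)|\le\rho$ and $p(1)=\nabla c(\bar x(1))$, the terminal terms in (7) sum to $O(\rho|e(1)|)$. By the Cauchy–Schwarz inequality and Lemma 4.1,

$$
|c(x_u(1))-\hat c|\le C\rho[e]\le C\rho^2/M .
$$

The claim follows because $h$ is Lipschitz. □

**Remark 4.1** We have

$$
\dot{\hat x}=F(\bar x,u)+\dot{\bar G}y+A\xi^a+Bw^a .
$$

For fixed $\bar u$ and $a$, the integrands in (6) thus depend only on $(t,y(t),u(t))$, and $\hat x(1)$ depends only on $y(1)$. The $n$-dimensional state has been replaced by the $m$-dimensional state $y$.

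## 5 Branch-and-Lift Algorithm

### 5.1 Bounding Procedure

For $\bar u\in\mathbb U_N$, let

$$
\mathbb B(\bar u,\rho):=\{u\in\mathbb U_N:\ \|u-\bar u\|\le\rho\}.
$$

The coefficients $a(u)$ of these controls lie in $[-M\rho,M\rho]^{dM}$. We partition this cube into $(2M^2)^{dM}$ disjoint *boxes* of side $\rho/M$. The number of boxes does not depend on $\rho$.

**Lemma 5.1** *There are a constant $\gamma=\gamma(\Lambda,m,q)\ge1$ and an exponent $\kappa_0$, at most an absolute constant times $m^2+q$, with the following property. Suppose that $M$ divides $N$, $\rho\le1/M$, and $N\ge\max\{R,M/\rho^2\}$. Then, for every $\bar u\in\mathbb U_N$, there is a function $\tilde J$ on $\mathbb B:=\mathbb B(\bar u,\rho)$ such that*

$$
|J-\tilde J|\le\gamma\rho^2/M\quad\text{on }\mathbb B. \tag{8}
$$

*Moreover, with work at most $Cn^2N^{\kappa_0}$ per box, one can compute a minimizer $u^+(\bar u)$ of $\tilde J$ on $\mathbb B$ and the values*

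$$
\ell(\bar u):=\min_{u\in\mathbb B}\tilde J(u),\qquad \ell'(\bar u):=\min\big\{\tilde J(u):\ u\in\mathbb B,\ \|u-u^+(\bar u)\|>\rho/2\big\},
$$

*where $\min\varnothing=\infty$.*

*Proof* Fix a box, and let $a$ be its midpoint.

*Tabulation.* For $u\in\mathbb U_N$, the value $y(j/N)$ lies in $(2/N)\mathbb Z^m\cap[-2,2]^m$. By Remark 4.1, the contribution of the $j$th grid interval to each of the $q+1$ integrals in (6) depends only on $j$, $y(j/N)$ and the value of $u$ on that interval. Tabulate these contributions as integer multiples of $N^{-2}$, with error at most $CN^{-2}$. Also tabulate $c(\hat x(1))$ as a function of $y(1)$, with error at most $C/N$.

Euler's method and the rectangle rule with step $N^{-6}$ achieve these accuracies. Indeed, $|w^a|\le C$, and on each grid interval the equations for $\bar x,p_l,\xi^a$ and the first $q$ integrands have Lipschitz constants at most $C$ on the relevant bounded sets. The price integral is covered by A3 and $R\le N$. Each step takes work at most $Cn^2$.

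For those $u\in\mathbb B$ whose coefficients lie in the box, define $\tilde J(u)$ by inserting the tabulated values in (6). Then

$$
|\tilde J(u)-\hat J_a(u)|\le C/N\le C\rho^2/M,
$$

and Theorem 4.1 gives (8).

*Minimization.* Fix also a control $u^+\in\mathbb U_N$. To the first $j$ values of a control $u$, assign a *record* consisting of:

1. the vector $y(j/N)$;
2. the integral of $w_u$ from the start of the current block to $j/N$;
3. the integrals of $|y|^2$ and $|y_{u-u^+}|^2$ over $[0,j/N]$;
4. the $q+1$ partial sums of tabulated contributions.

Since $y_{u-u^+}=y+y_{\bar u-u^+}$, the next record is determined by $j$, the present record and the next control value. Every entry is an integer multiple of $1/(3N^3)$ and has modulus at most $CN$. Hence there are at most $(CN^4)^{m+d+q+3}$ records for each $j$.

Generate the attainable records forward in time, storing one predecessor for each. At the end of a block, discard the records whose block average violates the box, and reset entry 2. At $j=N$, the record determines $\tilde J(u)$, $\|u-\bar u\|$ and $\|u-u^+\|$.

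One pass over all boxes, with $u^+=\bar u$, therefore yields $\ell(\bar u)$ and $u^+(\bar u)$. A second pass, with $u^+=u^+(\bar u)$, yields $\ell'(\bar u)$. □

### 5.2 The Algorithm

The algorithm keeps a set $\mathcal A$ of centers with a common radius $\rho$. It tries to replace each ball by a single ball of half the radius, and it lifts only when this fails. It does not need to know $\mu$.

---

**Algorithm 1** Branch-and-lift with contraction

**Input:** Tolerance $\varepsilon\in(0,1]$.

1. *Initialization.* Let $N$ be the least power of two with $\gamma_0RN^{-1/3}\le\varepsilon/4$ and $N\ge100m\gamma/\varepsilon$. Set $M=1$.
2. *Branching.* Set $\rho=1/M$ and $\mathcal A=\mathbb U_K$, where $K$ is the least power of two with $K\ge\sqrt{2m}\,M$.
3. *Bounding.* Compute $\ell(\bar u)$, $u^+(\bar u)$ and $\ell'(\bar u)$ for all $\bar u\in\mathcal A$. Set $\ell_*=\min_{\bar u\in\mathcal A}\ell(\bar u)$ and $E=\gamma\rho^2/M$.
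4. *Termination.* If $E\le\varepsilon/4$, stop.
5. *Fathoming.* Remove from $\mathcal A$ every $\bar u$ with $\ell(\bar u)>\ell_*+2E$.
6. *Contraction.* If $\ell'(\bar u)>\ell_*+2E$ for all $\bar u\in\mathcal A$, replace each $\bar u$ by $u^+(\bar u)$, halve $\rho$, and go to Step 3.
7. *Lifting.* Otherwise, double $M$ and go to Step 2.

**Output:** The bounds $L=\ell_*-E-\varepsilon/4$ and $U=\ell_*+E$, and the control $u_\varepsilon=u^+(\bar u)$ for a center with $\ell(\bar u)=\ell_*$.

---

### 5.3 Termination and Complexity

An *iteration* is one execution of Step 3. It examines $|\mathcal A|(2M^2)^{dM}$ boxes.

**Theorem 5.1** *Let A1–A3 hold, and let $\varepsilon\in(0,1]$.*

*(a) Algorithm 1 terminates, and its output satisfies $L\le\mathcal V\le J(u_\varepsilon)\le U\le L+\varepsilon$.*

*(b) Suppose that the problem is $\mu$-nondegenerate. Then $M\le C/\mu$ throughout, each iteration examines at most $(2/\mu)^{C/\mu}$ boxes, and there are at most $C\log(2/\mu)\log(2/\varepsilon)$ iterations. The total work is at most*

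$$
(2/\mu)^{C/\mu}\;n^2\,(R/\varepsilon)^{\kappa}.
$$

*Here $C$ depends only on $\Lambda,m,q$, and $\kappa$ is at most an absolute constant times $m^2+q$.*

*Proof* (a) We first check that Lemma 5.1 applies. Initially $E=\gamma\ge1$. A contraction divides $E$ by four, and a lifting divides it by at most eight. Both occur only when $E>\varepsilon/4$. Hence $E>\varepsilon/32$ in every iteration, and

$$
M\le M/\rho^2<32\gamma/\varepsilon\le N,\qquad K<2\sqrt{2m}\,M\le N. \tag{9}
$$

Also $N\ge R$ and $\rho\le1/M$. Since $M$, $K$ and $N$ are powers of two, $M$ divides $N$ and $\mathbb U_K\subseteq\mathbb U_N$.

By (9) the order $M$ is bounded. For each order there are at most $C\log(2/\varepsilon)$ iterations, so the algorithm terminates.

Let $u_N$ minimize $J$ over $\mathbb U_N$, and set $\mathcal V_N:=J(u_N)$. By Lemma 3.2,

$$
\mathcal V\le\mathcal V_N\le\mathcal V+\varepsilon/4. \tag{10}
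$$

We claim that, in every iteration, $u_N\in\mathbb B(\bar u,\rho)$ for some $\bar u\in\mathcal A$. After Step 2 this follows from Lemma 3.2. Suppose that it holds in the current iteration. By (8),

$$
\ell_*-E\le\mathcal V_N\le\ell_*+E, \tag{11}
$$

and the function $\tilde J$ of a ball containing $u_N$ satisfies

$$
\tilde J(u_N)\le\mathcal V_N+E\le\ell_*+2E .
$$

This ball therefore survives Step 5. If the test in Step 6 succeeds, then $\tilde J(u_N)<\ell'(\bar u)$, so $\|u_N-u^+(\bar u)\|\le\rho/2$. This proves the claim. Statement (a) now follows from (8), (10), (11) and the stopping rule.

(b) Suppose that Step 7 is reached with $M\ge80\gamma/\mu$. Then some ball contains two controls $u^+$ and $u'$ such that

$$
\|u'-u^+\|>\rho/2,\qquad \tilde J(u^+)\le\tilde J(u')\le\ell_*+2E .
$$

By (8), (10), (11) and $E>\varepsilon/4$, both controls have cost at most

$$
\ell_*+3E\le\mathcal V_N+4E\le\mathcal V+5E\le\mathcal V+\mu\rho^2/16 .
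$$

Each of them is thus within $\rho/4$ of a global minimizer. These two minimizers are at distance at most $2\rho+\rho/2\le5/(2M)<\mu$, so they coincide. This gives $\|u'-u^+\|\le\rho/2$, a contradiction.

Consequently $M\le160\gamma/\mu$, and at most $C\log(2/\mu)$ orders are used. Steps 5 and 6 never enlarge $\mathcal A$. Each iteration therefore examines at most

$$
2^{mK}(2M^2)^{dM}\le(2/\mu)^{C/\mu}
$$

boxes. Since $N\le C(R/\varepsilon)^3$, Lemma 5.1 gives the work bound with $\kappa=3\kappa_0+1$. □

## 6 Scope of the Growth Condition

### 6.1 Brownian Perturbation of the Price

Let $b$ be an $m$-dimensional Brownian motion on $[0,1]$ whose initial value is standard Gaussian and independent of its increments. The next theorem allows the value $+\infty$, so it also covers arbitrary closed state constraints.

**Theorem 6.1** *Let $J:\mathbb U\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and not identically $+\infty$. Let $\sigma>0$ and $\delta\in(0,1]$, and set*

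$$
J_b(u):=J(u)+\sigma\int_0^1b(t)^{\mathsf T}u(t)\,\mathrm dt .
$$

*With probability at least $1-\delta$, the function $J_b$ has a unique minimizer $u^*$, and*

$$
\forall u\in\mathbb U,\qquad J_b(u)\ge J_b(u^*)+\frac{\sigma\delta}{302\,m}\,\|u-u^*\|^2 .
$$

The proof uses Hopf's maximal ergodic theorem [24] in the following form. Let $T$ be a positive linear contraction on $L^1(\mathbb P)$ with $T1=1$. Then, for $\phi\in L^1(\mathbb P)$ and $\alpha>0$,

$$
\mathbb P\Big(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}T^j\phi>\alpha\Big)\le\frac{\mathbb E\,\phi_+}{\alpha}. \tag{12}
$$

*Proof* Write

$$
\langle b,u\rangle:=\sigma\int_0^1b^{\mathsf T}u,\qquad V(b):=\min_{u\in\mathbb U}J_b(u),\qquad Z(b):=\max_{u\in\mathbb U}|\langle b,u\rangle| .
$$

We have

$$
\mathbb EZ=\sigma m\int_0^1\sqrt{2(1+t)/\pi}\,\mathrm dt\le\sigma m .
$$

Also $|V(b)-V(b')|\le Z(b-b')$, so $V$ is continuous and integrable.

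Let $b'$ be an independent copy of $b$, and let $\mathbb E'$ denote expectation over $b'$. The Ornstein–Uhlenbeck operators

$$
P_tV(b):=\mathbb E'\,V\big(e^{-t}b+\sqrt{1-e^{-2t}}\,b'\big)
$$

form a semigroup of positive operators that preserve constants and expectations [23]. Set $\lambda:=2\sigma m/\delta$.

*Step 1: a maximal inequality for the optimal value.* Using a minimizer of $J_b$ as a trial control gives $P_\tau V\le V+\tau Z$ for every $\tau>0$. Thus $\phi:=V-P_\tau V$ has mean zero and satisfies $\phi\ge-\tau Z$. It follows that

$$
\mathbb E\phi_+=\mathbb E\phi_-\le\tau\sigma m .
$$

Apply (12) with $T=P_\tau$ and $\alpha=\lambda\tau$. The sums telescope, and we obtain

$$
\mathbb P\big(\exists k\ge1:\ V-P_{k\tau}V>\lambda k\tau\big)\le\delta/2 .
$$

For $\tau=2^{-j}$ these events increase with $j$, and $P_tV(b)$ is continuous in $t$. Markov's inequality also gives $\mathbb P(Z>\lambda)\le\delta/2$. Hence, with probability at least $1-\delta$,

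$$
Z(b)\le\lambda\qquad\text{and}\qquad V(b)-P_tV(b)\le\lambda t\quad\text{for all }t\ge0. \tag{13}
$$

*Step 2: comparison of two controls.* Fix $b$ satisfying (13), a minimizer $u^*$ of $J_b$, and a control $u$ with finite gap $\Delta:=J_b(u)-V(b)\ge0$. Let $s^2$ be the variance of $\langle b',u-u^*\rangle$. Using only $u$ and $u^*$ as trial controls gives

$$
P_tV(b)\le V(b)+\Delta+tZ(b)+\sqrt{1-e^{-2t}}\;\mathbb E'\min\{\langle b',u\rangle,\langle b',u^*\rangle\}.
$$

The last expectation equals $-s/\sqrt{2\pi}$. For $t\le1/2$ we have $1-e^{-2t}\ge t$, so (13) implies

$$
\Delta\ge s\sqrt{t/(2\pi)}-2\lambda t .
$$

Choose $\sqrt t=s/(4\lambda\sqrt{2\pi})$. This choice is admissible, because

$$
s\sqrt{2/\pi}=\mathbb E'|\langle b',u-u^*\rangle|\le2\,\mathbb EZ\le\lambda
$$

gives $\sqrt t\le1/8$. We conclude that $\Delta\ge s^2/(16\pi\lambda)$.

*Step 3: the variance controls the Goh norm.* Let $y:=y_{u-u^*}$. Integration by parts gives

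$$
\langle b',u-u^*\rangle=\sigma\,y(1)^{\mathsf T}b'(0)+\sigma\int_0^1\big(y(1)-y(t)\big)^{\mathsf T}\mathrm db'(t).
$$

Therefore

$$
s^2=\sigma^2\Big(|y(1)|^2+\int_0^1|y(1)-y(t)|^2\,\mathrm dt\Big)\ge\frac{\sigma^2}{3}\|u-u^*\|^2 .
$$

Thus $\Delta\ge\sigma\delta\|u-u^*\|^2/(96\pi m)$, and $96\pi<302$. Uniqueness follows from this inequality. □

Brownian paths are almost surely $1/3$-Hölder continuous. The price $r+\sigma b$ thus satisfies A3 with a finite constant $R_b$, namely $R$ plus the $C^{1/3}$-norm of $\sigma b$. Theorems 5.1 and 6.1 combine as follows.

**Corollary 6.1** *Take any problem satisfying A1–A3, let $\sigma,\delta\in(0,1]$, and replace its price by $r+\sigma b$. Run Algorithm 1 on the perturbed problem with the constant $R_b$. With probability at least $1-\delta$, the following holds for all $\varepsilon\in(0,1]$ simultaneously. Each iteration examines at most*

$$
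\Gamma:=\big(2/(\sigma\delta)\big)^{C/(\sigma\delta)}
$$

*boxes, and the total work is at most $\Gamma n^2(R_b/\varepsilon)^\kappa$. In particular, the number of boxes per iteration almost surely stays bounded as $\varepsilon\to0$.*

The corollary concerns the perturbed problem with $\sigma$ fixed. It gives no polynomial bound for arbitrary unperturbed problems, and the next result shows that none should be expected.

### 6.2 Sharpness

Call a Turing machine *certifying* for a family of problems if, given a member and a rational $\varepsilon>0$, it can only halt with an interval of length at most $\varepsilon$ that contains $\mathcal V$.

**Theorem 6.2** *Let $\theta>2$. There is a family of problems (1) satisfying A1–A3, with $m=q=1$, $h$ the identity, $r=0$, an absolute constant $\Lambda$, and piecewise quadratic rational data of size polynomial in $n$, for which either of the following implies* P = NP.

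*(a) Some certifying machine runs in time polynomial in $n$ and $1/\varepsilon$ on the members that have a minimizer $u^*$ with*

$$
\forall u\in\mathbb U,\qquad J(u)\ge\mathcal V+3^{-\theta}\|u-u^*\|^\theta .
$$

*(b) Some certifying machine runs in time polynomial in $n$, $1/\varepsilon$ and $1/\mu$ on the $\mu$-nondegenerate members.*

The proof is given in Appendix A.

## 7 Conclusions

For control-affine problems with fixed derivative bounds, fixed numbers of inputs and outputs, and no hard state constraints, quadratic growth at isolated minimizers removes the cluster problem. A bounded lifting order and a bounded number of boxes then suffice at every tolerance, and the work is polynomial in the state dimension and the inverse tolerance. The growth condition holds almost surely under Brownian perturbations of the price, and its exponent cannot be relaxed unless P = NP.

These are complexity results. The constant $C$ inherits Gronwall factors, the degree $\kappa$ is large, and no implementation is reported. Practical versions of the bounding step and the treatment of hard path constraints remain open.

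## Appendix A: Proof of Theorem 6.2

Consider a graph with $\nu$ vertices, adjacency matrix $H$ and independence number $\alpha$, together with an integer $2\le k\le\nu$. Deciding whether $\alpha\ge k$ is NP-complete. The Motzkin–Straus theorem [21] states that the minimum of $\zeta^{\mathsf T}(I+H)\zeta$ over the unit simplex equals $1/\alpha$. Set

$$
Q:=I+H-\frac{\mathbf 1\mathbf 1^{\mathsf T}}{k-1/2}.
$$

Then $|Q|\le\nu$. The minimum of $\zeta^{\mathsf T}Q\zeta$ over the simplex is at least $1/(2\nu^2)$ if $\alpha<k$, and at most $-1/(2\nu^2)$ if $\alpha\ge k$.

**Construction.** Let $\chi(t)$ equal $0$ for $t\le0$, $2t^2$ on $[0,\frac12]$, $1-2(1-t)^2$ on $[\frac12,1]$, and $1$ for $t\ge1$. Set

$$
\chi_0:=1,\qquad \chi_\nu:=0,\qquad \chi_i(t):=\chi(2\nu t-2i+1)\quad(1\le i<\nu),
$$

and let $\beta_i:=\chi_{i-1}-\chi_i$ for $1\le i\le\nu$. The functions $\beta_i$ are nonnegative and sum to one. Each equals one on a subinterval of $[0,1]$ of length $1/(2\nu)$. At most two of them vary at any time, so the vector $\nu^{-2}\beta$ and its first two derivatives are bounded almost everywhere by an absolute constant.

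Let

$$
\eta:=\frac1{2\nu^7},\qquad s_0:=\tfrac12\,\eta^{\lceil1/(\theta-2)\rceil}.
$$

Take the state $(\tau,s,z)\in\mathbb R^{\nu+2}$ with initial value zero, the dynamics

$$
\dot\tau=1,\qquad \dot s=1+u,\qquad \dot z=\nu^{-2}\beta(\tau)(1+u),
$$

and the terminal cost

$$
c:=\nu^{-1}z^{\mathsf T}Qz+(s-s_0)_+^2 .
$$

Assumptions A1–A3 hold with $R=1$ and an absolute constant $\Lambda$.

Write $v:=1+u\in[0,2]$ and $\zeta_i:=\int_0^1\beta_iv\ge0$. From now on $s$ denotes the terminal value $s(1)=\sum_i\zeta_i\in[0,2]$. Then

$$
J(u)=\nu^{-5}\zeta^{\mathsf T}Q\zeta+(s-s_0)_+^2 .
$$

Since $y_v$ increases from $0$ to $s$, we also have $\|v\|\le\sqrt2\,s$.

**The case $\alpha<k$.** Here $J(u)\ge\eta s^2+(s-s_0)_+^2$. Hence $\mathcal V=0$, the unique minimizer is $u^*\equiv-1$, and the problem is $(\eta/2)$-nondegenerate.

If $s\le2s_0$, then $s^{\theta-2}\le\eta$, so $J(u)\ge s^\theta$. If $2s_0\le s\le2$, then $J(u)\ge(s/2)^2\ge(s/2)^\theta$. In both cases,

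$$
J(u)\ge\big(\|v\|/(2\sqrt2)\big)^\theta\ge3^{-\theta}\|u-u^*\|^\theta .
$$

**The case $\alpha\ge k$.** Since $s_0\le1/\nu$, every $\zeta\ge0$ with sum $s_0$ is produced by some $v$ supported on the intervals where one of the $\beta_i$ equals one. Therefore $\mathcal V\le-\eta s_0^2$.

**The reduction.** Take $\varepsilon:=\eta s_0^2/2$. For fixed $\theta$, both $1/\varepsilon$ and $1/\eta$ are polynomial in $\nu$. Run the machine of (a) or (b) for the polynomial time that is guaranteed in the case $\alpha<k$. In that case it halts with a lower bound of at least $-\varepsilon$. If $\alpha\ge k$, it cannot do so, because $\mathcal V\le-2\varepsilon$. This decides whether $\alpha\ge k$ in polynomial time. □

**Remark A.1** The same system shows why constraints enter (1) through a penalty. Minimize $-s(1)$ subject to the hard constraint $z(1)^{\mathsf T}Qz(1)\le0$. If $\alpha<k$, only $u\equiv-1$ is feasible, so the value is zero and quadratic growth on the feasible set holds trivially. If $\alpha\ge k$, the value is at most $-1/\nu$. Growth on the feasible set alone therefore does not permit certification in polynomial time, unless P = NP.
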